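# Sharp Second-order Guarantees and Noise Placement for Noisy Distributed Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze fixed step-size noisy distributed gradient descent for sums of smooth non-convex functions. If the step-size $\alpha$ is small relative to the inverse of the network mixing time $\tau$, noise at any one agent brings all $m$ agents to a common local minimizer. With small noise, they stay within $\mathcal O(\alpha\tau)$ of it forever after $\alpha^{-1}$ iterations, up to logarithmic factors. The network may be directed and time-varying, and the constants do not depend on it. When stationary points are isolated, accuracy $\Delta$ takes $\mathcal O(\tau\Delta^{-1}\log(m\tau/\Delta))$ iterations. With one noisy agent, we prove a lower bound of $\Omega(\tau\Delta^{-1}\log(m/\Delta))$ for every symmetric, diagonally dominant mixing matrix. For larger step-sizes one noisy agent can fail, and we determine exactly which sets of noisy agents always suffice on a given graph.

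## I. Introduction

A set of agents $\mathcal V=\{1,\dots,m\}$ is to find a local solution of

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\sum_{i=1}^m f_i(x). \tag{1}$$

Agent $i$ holds the smooth, possibly non-convex function $f_i$ and communicates only with its neighbors.

The basic consensus-based method is distributed gradient descent (**DGD**) [3],

$$\hat x_i^{k+1}=\sum_{j=1}^m W_{ij}\hat x_j^k-\alpha\nabla f_i(\hat x_i^k),$$

where $W$ is a mixing matrix. For strongly convex problems, a fixed step-size leaves a bias of order $\alpha$, which is bounded through the spectrum of $W$ in [4], [5]. Mixing in total variation is used to analyze a related convex method in [6].

For non-convex problems, DGD approaches approximately stationary points [7], and it avoids saddle points from almost every initialization [8]. Finite-time escape can be obtained by adding noise, as shown for centralized methods in [9]–[12]. In networks, almost sure convergence with diminishing step-sizes is proved in [13]. Approximate second-order stationarity is established for diffusion in [14], and for methods based on gradient tracking in [15], [16]. The noise condition in [14] concerns the aggregate covariance, so it already permits a single noisy agent when the step-size is small enough.

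The closest work is by Qin, Cantoni and Pu, on noisy DGD (**NDGD**) with noise at every agent. By [1, Theorem 3.1], after $\mathcal O(\alpha^{-2}\log\zeta^{-1})$ iterations each agent is, with probability $1-\zeta$, within $\Delta_1+\mathcal O(\sqrt{\alpha\log(\alpha^{-1}\zeta^{-1})})$ of the set of local minimizers. The step-size must lie below a threshold that depends on $\zeta$ and, in an unquantified way, on $\Delta_1$. The theorem also assumes bounded iterates and a covering condition for an auxiliary function. Their later result [2, Theorem III.2] gives radius $\mathcal O(\sqrt{m\alpha})$ after a number of iterations of order at least $\alpha^{-4}$. Both results require every $f_i$ to be strongly convex near the limit.

This paper strengthens these guarantees for the same iteration. Theorem 3.1 gives radius $\mathcal O(\alpha\tau)$, plus an explicit noise term, after nearly $\alpha^{-1}$ iterations. It needs one noisy agent, places curvature conditions on $f$ alone, and allows a step-size independent of $\zeta$. Theorem 3.2 shows, network by network, that the resulting complexity is sharp. Theorem 3.3 treats the whole stable range of step-sizes and gives a necessary and sufficient condition on where the noise is placed.

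### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbb B(x,R)$ for an open ball. For $d=(d_1,\dots,d_m)\in(\mathbb R^n)^m$, let $\|d\|_1=\sum_i\|d_i\|$ and $\|d\|_\infty=\max_i\|d_i\|$. An $m\times m$ matrix acts blockwise on such vectors. Its norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are its largest absolute column and row sums. Let $J=\mathbf 1\mathbf 1^T/m$ and $\bar f=f/m$, and let $\bar x$ be the average of the blocks of $\hat x$. The positive constants $c$ (small) and $C$ (large) may change from line to line.

## II. Problem Setup and Supporting Results

We first list the assumptions and record a contraction property of the network. We then show that escape from small balls implies convergence to a local minimizer (Theorem 2.1).

### A. Problem Setup

**Definition 2.1.** A stationary point $x$ of a $C^2$ function $h$ is a *local minimizer* if $\nabla^2h(x)\succ0$, and *unstable* if $\lambda_{\min}(\nabla^2h(x))<0$.

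**Definition 2.2.** The function $h$ is *regular at level* $\ell$ if each stationary point is a local minimizer or unstable, the set $\mathcal K=\{h\le\ell\}$ is compact, and no stationary point has value $\ell$.

**Assumption 2.1 (Smoothness).** Each $f_i$ is $C^2$, with $\|\nabla^2f_i\|\le L$ and
$$\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le\omega(\|x-y\|),$$
where $\omega$ is nondecreasing and $\omega(0+)=0$. The constant $B$ bounds all $\|\nabla f_i(0)\|$ and $\|\hat x_i^0\|$.

**Assumption 2.2 (Local regularity).** The function $\bar f$ is regular at some level $\ell>\max_{\|x\|\le B}\bar f(x)$.

The dichotomy for stationary points is the one assumed in [1], [2]. For coercive $f$, a suitable level exists if the stationary points form a bounded set, as in [2]. By Sard's theorem, it also exists if $f$ is $C^n$. The level serves only to confine the iterates to a compact set, and so replaces the boundedness hypothesis of [1].

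### B. Distributed Gradient Descent

The mixing matrix may depend on time. Put $\Phi_{k,t}=W_{k+t-1}\cdots W_k$ and $\Phi_{k,0}=I$.

**Assumption 2.3 (Network).** The matrices $W_k$ are deterministic, nonnegative and doubly stochastic. There is an integer $\tau\ge1$ with $\|\Phi_{k,\tau}-J\|_p\le1/2$ for all $k$ and $p\in\{1,\infty\}$. We take the least such $\tau$.

This holds under the usual conditions of periodic connectivity and uniformly positive weights [3]. For a fixed symmetric $W$, $\tau$ is the total variation mixing time. If also $W\succeq0$, with second-largest eigenvalue $\lambda_2$, then $\lambda_2^t\le\|W^t-J\|_\infty\le\sqrt m\,\lambda_2^t$. Hence
$$\frac1{2(1-\lambda_2)}\le\tau\le\Big\lceil\frac{\log(2\sqrt m)}{1-\lambda_2}\Big\rceil .$$
The lower bound does not need $W\succeq0$.

**Lemma 2.1.** For $p\in\{1,\infty\}$, the seminorms $[d]_{p,k}=\sup_{t\ge0}2^{t/\tau}\|(\Phi_{k,t}-J)d\|_p$ satisfy
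$$\|d-Jd\|_p\le[d]_{p,k}\le4\|d\|_p,\qquad [W_kd]_{p,k+1}\le\Big(1-\frac1{2\tau}\Big)[d]_{p,k}.$$

*Proof.* For doubly stochastic matrices, $(\Phi-J)(\Phi'-J)=\Phi\Phi'-J$. Thus $\|\Phi_{k,t}-J\|_p\le2\cdot2^{-\lfloor t/\tau\rfloor}\le4\cdot2^{-t/\tau}$, which gives the first claim. The second follows from $(\Phi_{k+1,t}-J)W_k=\Phi_{k,t+1}-J$ and $2^{-1/\tau}\le1-1/(2\tau)$. ∎

For a fixed symmetric $W$, DGD is gradient descent with step-size $\alpha$ on the auxiliary function [4], [7]
$$Q_\alpha(\hat x)=\sum_if_i(\hat x_i)+\frac1{2\alpha}\hat x^T(I-W)\hat x .$$

### C. From Local Escape to Local Minimizers

The results here will be applied to both $\bar f$ and $Q_\alpha$. Let $h$ be regular at level $\ell$, with $\|\nabla^2h\|\le M$. Let $0<\alpha\le\alpha_0<2/M$, and put $a=1-\alpha_0M/2$. For $g=\nabla h(y)$ and $y^+=y-\alpha(g+w)$, Taylor's theorem and Young's inequality give

$$\begin{aligned}h(y^+)-h(y)&\le-a\alpha\|g\|^2-\alpha(1-\alpha M)g^Tw+\tfrac M2\alpha^2\|w\|^2\\&\le-\tfrac{a\alpha}2\|g\|^2+\tfrac{2\alpha}a\|w\|^2 .\end{aligned}\tag{2}$$

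**Lemma 2.2.** The set $\mathcal K$ contains finitely many local minimizers. There are $c,\delta,\mu>0$, depending only on $h,\ell,M,\alpha_0$, such that each of these minimizers $x^*$ satisfies

$$\nabla^2h(y)\succeq\mu I,\qquad\|y-\alpha\nabla h(y)-x^*\|\le(1-\alpha\mu)\|y-x^*\| \tag{3}$$

for $y\in\mathbb B(x^*,2\delta)$. If $\|w\|\le c$, the map $y\mapsto y^+$ sends $\mathcal K$ into itself, and each $\mathbb B(x^*,\delta)$ into itself.

*Proof.* An accumulation point of local minimizers would be stationary with positive semidefinite Hessian. By regularity its Hessian would be positive definite, so it would be an isolated stationary point, a contradiction. This proves finiteness.

Choose $\delta$ and $\mu\le a/\alpha_0$ so that the first part of (3) holds. Then $\|I-\alpha\nabla^2h\|\le1-\alpha\mu$ on the balls, which gives the second part. The balls $\mathbb B(x^*,\delta)$ are invariant if $c\le\mu\delta$.

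By compactness, there is $\epsilon>0$ with $\|\nabla h\|\ge\epsilon$ on $\{\ell-\epsilon\le h\le\ell\}$. For small $c$, (2) shows that $h$ does not increase from this set, and increases by at most $\epsilon$ from any point. Hence $\mathcal K$ is invariant. ∎

Let $\mathcal U$ be the union of the balls $\mathbb B(x^*,\delta)$. Consider a process
$$y^{k+1}=y^k-\alpha\big(\nabla h(y^k)+e^k+\nu^k\big),\qquad y^0\in\mathcal K .$$
Here $y^k$ and $e^k$ are adapted to a filtration $(\mathcal F_k)$, with $\|e^k\|\le\eta$, $\|\nu^k\|\le\rho$ and $\mathbb E_k\nu^k=0$. The subscript on $\mathbb E_k$ and $\mathbb P_k$ denotes conditioning on $\mathcal F_k$.

**Theorem 2.1.** Let finitely many balls $\mathbb B(x_j,R_j)$ cover the unstable points in $\mathcal K$, and let $q\in(0,1]$. There are $c,C$, depending only on these data and $h,\ell,M,\alpha_0$, with the following property.

Let $T$ be an integer with $\beta:=\alpha T\ge1$. Put $\chi=1$ if $\mathcal K$ contains finitely many stationary points, and $\chi=\beta$ otherwise. Suppose that $\rho+\chi(\eta+\rho\sqrt\alpha)\le c$ and that, for all $j$ and $k$,

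$$\mathbb P_k\big[y^{k+t}\notin\mathbb B(x_j,2R_j)\text{ for some }t\le T\big]\ge q\quad\text{on }\{y^k\in\mathbb B(x_j,R_j)\}. \tag{4}$$

Then the entrance time $N$ into $\mathcal U$ satisfies $\mathbb P[N>C\chi T\log(2/\zeta)]\le\zeta$ for all $\zeta\in(0,1)$.

*Proof.* The errors $w^k=e^k+\nu^k$ have norm at most $c$, so $\mathcal K$ and $\mathcal U$ are invariant.

**Step 1: the process moves.** On the compact set $\mathcal K'=\mathcal K\setminus(\mathcal U\cup\bigcup_j\mathbb B(x_j,R_j))$, we have $\|\nabla h\|\ge\epsilon$ for some $\epsilon>0$. Let $R=\min\{\min_jR_j,\ \epsilon/(4M),\ \epsilon/2\}$, and take $c\le\epsilon/4$.

Suppose $y^k\in\mathcal K'$. Each step taken from $\mathbb B(y^k,R)$ advances at least $\alpha\epsilon/2$ in the direction $-\nabla h(y^k)$. So the process leaves this ball within $T$ steps. Together with (4), this gives

$$\mathbb P_k\Big[\max_{t\le T}\|y^{k+t}-y^k\|\ge R\Big]\ge q\quad\text{on }\{y^k\notin\mathcal U\}. \tag{5}$$

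The next two steps deduce that, for a constant $c_1>0$,

$$\mathbb E_kh(y^{k+T})\le h(y^k)-c_1/\chi\quad\text{on }\{y^k\notin\mathcal U\}. \tag{6}$$

**Step 2: the general case.** We use the "improve or localize" principle of [11]. Let $\Gamma=\alpha\sum_{t<T}\|\nabla h(y^{k+t})\|^2$ and $\upsilon=\eta^2+\alpha\rho^2$. By Cauchy–Schwarz,
$$\max_{t\le T}\|y^{k+t}-y^k\|\le\sqrt{\beta\Gamma}+\beta\eta+\alpha\max_{t\le T}\Big\|\sum_{j<t}\nu^{k+j}\Big\| .$$
Squaring, and using (5) and Doob's inequality, gives $qR^2\le3\beta\,\mathbb E_k\Gamma+12\beta^2\upsilon$. Now take conditional expectations in the first line of (2), which removes the term linear in $\nu$, and sum:
$$\mathbb E_kh(y^{k+T})-h(y^k)\le-\frac a2\mathbb E_k\Gamma+C\beta\upsilon\le-\frac{aqR^2}{6\beta}+C\beta\upsilon .$$
If $\chi=\beta$, then $\beta^2\upsilon\le c^2$, and (6) follows.

**Step 3: finitely many stationary points.** Choose $R_1<R/6$ so that the stationary points in $\mathcal K$ are more than $4R_1$ apart. Call $y\in\mathcal K$ *flat* if $\|\nabla h(y)\|<\epsilon_1$. Choose $\epsilon_1\le R_1/(2\alpha_0)$ so small that every flat point is within $R_1$ of a stationary point in $\mathcal K$, and take $c\le a\epsilon_1/4$. A step from a flat point has length at most $R_1$. By (2), a step from a non-flat point lowers $h$ by at least $a\epsilon_1/8$ times its length.

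Suppose that, between times $k$ and $k+T$, every run of consecutive steps from non-flat points has total length less than $R_1$. Successive flat iterates are then within $2R_1$ of each other, so they are all near the same stationary point. Every iterate is within $3R_1$ of that point or, if no iterate is flat, within $R_1$ of $y^k$. Either way, the event in (5) fails. On that event, therefore, some run lowers $h$ by at least $b=a\epsilon_1R_1/8$.

By (2), a step raises $h$ only if $\|\nabla h\|\le2c/a$, and then by at most $2\alpha_0c^2/a$. For small $c$, all intervals $[h(y^j),h(y^{j+1})]$ swept by rising steps thus lie in a fixed neighborhood of the stationary values of total length $qb/4$. Any net rise is covered by such intervals, so $h$ rises by at most $qb/4$ over any period. Applying this before and after the descending run gives $\mathbb E_kh(y^{k+T})-h(y^k)\le qb/2-qb$. This is (6).

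**Step 4: conclusion.** The function $h$ is bounded on $\mathcal K$. By (6) and optional stopping, the expected number of blocks of length $T$ before entering $\mathcal U$ is at most $C\chi$, conditionally on any past. By Markov's inequality, each group of $\lceil2C\chi\rceil$ blocks ends in $\mathcal U$ with conditional probability at least $1/2$. Taking $\lceil\log_2(1/\zeta)\rceil$ groups proves the claim. ∎

## III. Method and Main Results

Algorithm 1 is the iteration of [1], with noise restricted to a nonempty set $\mathcal S\subseteq\mathcal V$ of size $s$.

> **Algorithm 1 (NDGD).** For $k=0,1,\dots$, each agent $i$:
> 1. draws $\xi_i^k$ if $i\in\mathcal S$, and sets $\xi_i^k=0$ otherwise;
> 2. sets $\hat x_i^{k+1}=\sum_j(W_k)_{ij}\hat x_j^k-\alpha\big(\nabla f_i(\hat x_i^k)+\xi_i^k\big)$.

**Assumption 3.1 (Noise).** The $\xi_i^k$ are independent, have mean zero, and satisfy $\|\xi_i^k\|\le r$. There are $\sigma\in(0,2r]$ and $\kappa\in(0,1]$ such that

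$$\mathbb P\big[|u^T\tilde\xi|\ge\kappa\sigma,\ \|\tilde\xi\|\le\sigma\big]\ge\kappa^2 \tag{7}$$

for every unit vector $u$, whenever $\tilde\xi$ is the difference of two independent copies of some $\xi_i^k$ with $i\in\mathcal S$.

Any bounded noise with covariance at least $4\kappa^2r^2I$ satisfies (7) with $\sigma=2r$. Indeed, $(u^T\tilde\xi)^2/\sigma^2$ then lies in $[0,1]$ and has mean at least $2\kappa^2$. Noise uniform on a sphere, as proposed in [1], has $\kappa=1/(2\sqrt n)$.

**Theorem 3.1.** Let Assumptions 2.1–2.3 and 3.1 hold, and put $\Lambda=\log(m/(\alpha\sigma))$. Let $\chi=1$ if $\{\bar f\le\ell\}$ contains finitely many stationary points, and $\chi=\Lambda$ otherwise. There are $c,C>0$, depending only on $\bar f,\ell,B,L,\omega,\kappa$, such that the following holds whenever

$$\max\{\alpha\tau,\ r,\ \chi(\alpha\tau+r\sqrt\alpha)\}\le c. \tag{8}$$

There is a random local minimizer $x^*$ of $f$ such that, for every $\zeta\in(0,1)$ and
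$$K=C\alpha^{-1}\chi\Lambda\log(2/\zeta):$$

1. With probability at least $1-\zeta$,
$$\sup_{k\ge K}\max_i\|\hat x_i^k-x^*\|\le C\Big(\alpha\tau+\frac{rs}m\Big).$$
2. For each $k\ge K$, with probability at least $1-\zeta$,
$$\max_i\|\hat x_i^k-x^*\|\le C\Big(\alpha\tau+\frac rm\sqrt{s\alpha\log(2/\zeta)}\Big).$$
3. If $W_k=W$ is fixed and symmetric, then $Q_\alpha$ has a local minimizer whose blocks are all within $C\alpha\tau$ of $x^*$.

**Remark 1.** For a fixed network and a fixed small noise level, (8) holds for all small $\alpha$. Compared with [1], the iteration count falls from $\alpha^{-2}$ to $\alpha^{-1}\log^2\alpha^{-1}$, or to $\alpha^{-1}\log\alpha^{-1}$ when $\chi=1$. The term $\Delta_1$ becomes $C\alpha\tau$, and the factor $\log\alpha^{-1}$ leaves the radius.

Removing the covering condition also widens the scope. As stated in [1], its negative-curvature alternative requires $\min_i\lambda_{\min}(\nabla^2f_i)<-1/\alpha$, which is impossible when $\alpha L<1$. That condition therefore excludes saddle points of $Q_\alpha$.

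**Remark 2.** Gaussian noise, used in [2], is covered on finite horizons. For $r\ge\sigma$, the law $\mathcal N(0,\sigma^2I)$ conditioned on $\|\xi\|\le r$ satisfies (7) with $\kappa$ depending only on $n$, since its density dominates the Gaussian density on $\mathbb B(0,\sigma/2)$. The conditioned and unconditioned runs can be coupled to agree up to time $k$, except with probability $2nmk\,e^{-r^2/(2n\sigma^2)}$.

Suppose $\chi=1$ and $0<\Delta\le1/2$. Take spherical noise with $r=c\Delta$, and take $\alpha=c\Delta/\tau$. With probability at least $1-\zeta$, all agents then stay within $\Delta$ of $x^*$ after

$$\mathcal O\Big(\frac\tau\Delta\log\frac{m\tau}\Delta\,\log\frac2\zeta\Big) \tag{9}$$

iterations. The next result limits what other tunings can achieve.

**Theorem 3.2.** Let $W$ be any symmetric, doubly stochastic, diagonally dominant mixing matrix of a connected graph with $m\ge2$. There is a problem in dimension $n=2$ that satisfies Assumptions 2.1 and 2.2, with $\chi=1$ and with $\bar f,\ell,B,L,\omega$ independent of $m$ and $W$, for which the following holds.

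Let $\alpha>0$ and $0<\Delta\le1/16$. Let the noise vectors be independent, symmetrically distributed, and of norm at most $1$. Suppose that for each $k\ge K$, where $K$ is an integer, all agents are within $\Delta$ of the set of local minimizers with probability at least $3/4$. Then, for absolute constants $c,C$,
$$\alpha\tau\le C\Delta,\qquad K\ge c\,\frac\tau\Delta\log\frac m{s\Delta}.$$

So the term $\alpha\tau$ in Theorem 3.1 is sharp for every such $W$. For one noisy agent, fixed $\zeta$, and $\tau$ polynomial in $m$, the complexity of NDGD is $\Theta(\tau\Delta^{-1}\log(m/\Delta))$.

When $\alpha\tau$ is not small, the agents need not approach a minimizer of $f$. One can still ask for the other conclusion of [1, Theorem 3.1], namely convergence to a local minimizer of $Q_\alpha$. The answer depends on where the noise enters.

Fix $n$ and a connected undirected graph $\mathcal G(\mathcal V,\mathcal E)$. An *instance* consists of functions satisfying Assumption 2.1, an initial point, a matrix $W$ and a step-size, subject to three conditions:

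- $W$ is symmetric and doubly stochastic, and is positive exactly on the diagonal and on $\mathcal E$;
- $0<\alpha L<1+\lambda_{\min}(W)$;
- $Q_\alpha$ is regular at a level above $Q_\alpha(\hat x^0)$.

**Definition 3.1.** A *vortex* is a nonzero $v\in(\mathbb R^n)^m$ such that:

- (V1) its support $\{i:v_i\ne0\}$ is connected by the edges $\{i,j\}$ with $v_i^Tv_j>0$;
- (V2) whenever $v_i=0$, there are numbers $w_{ij}>0$ with $\sum_{j:\{i,j\}\in\mathcal E}w_{ij}v_j=0$.

**Theorem 3.3.** Let Assumption 3.1 hold.

1. Suppose $\mathcal S$ meets the support of every vortex. For each instance there are $c,C$, depending on the instance and $\kappa$, with the following property. If $\max\{r,\ r\log(1/\sigma)\}\le c$, there is a random local minimizer $\hat x^*$ of $Q_\alpha$ such that, for every $\zeta\in(0,1)$, with probability at least $1-\zeta$,
$$\|\hat x^k-\hat x^*\|\le Cr\quad\text{for all }k\ge C\log^2(1/\sigma)\log(2/\zeta).$$
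2. Suppose $\mathcal S$ misses the support of some vortex. Then there is an instance on which, for all small $r$, every trajectory stays within $\mathcal O(r)$ of a saddle point of $Q_\alpha$ forever. It can be chosen with $W$ strictly diagonally dominant, and with each $f_i$ coercive and having a Lipschitz Hessian.

**Corollary 3.1.** The nonempty sets $\mathcal S$ that meet the support of every vortex are:

- all of them, if $n=1$ or $\mathcal G$ is a tree;
- those with $s\ge2$, if $n\ge2$ and $\mathcal G$ is a ring with $m\ge5$;
- those with $s\ge m-3$, if $n\ge2$ and $\mathcal G$ is complete.

Definition 3.1 is related to positive semidefinite zero forcing [18], and zero forcing is linked to controllability in [19]. A vortex also takes into account the positivity of the weights and the dimension of the local variables.

## IV. Proofs of the Main Results

Throughout, $\mathcal F_k$ is generated by the noise drawn before iteration $k$. In Sections IV-A and IV-B, we use Section II-C with $h=\bar f$, $M=L$ and $\alpha_0=1/L$.

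### A. Behavior of NDGD Near Consensus and Near Unstable Points

The average of the iterates obeys

$$\bar x^{k+1}=\bar x^k-\alpha\big(\nabla\bar f(\bar x^k)+e^k+\bar\xi^k\big),\qquad\|e^k\|\le LD_k,\quad\|\bar\xi^k\|\le\frac{rs}m, \tag{10}$$

where $e^k=\frac1m\sum_i(\nabla f_i(\hat x_i^k)-\nabla f_i(\bar x^k))$ and $D_k=[\hat x^k]_{\infty,k}\ge\max_i\|\hat x_i^k-\bar x^k\|$.

**Lemma 4.1.** If $\alpha\tau$ and $r$ are small enough, there is a deterministic $k_0\le1/\alpha$ such that, on every trajectory, $\bar x^k\in\mathcal K$ for all $k$, and $D_k\le C_1\alpha\tau$ for all $k\ge k_0$.

*Proof.* Let $G=1+B+L\max_{x\in\mathcal K}\|x\|$, and assume $r\le1$ and $16\alpha\tau L\le1$. If $\bar x^k\in\mathcal K$, then $\|\nabla f_i(\hat x_i^k)+\xi_i^k\|\le G+LD_k$. Lemma 2.1 gives

$$D_{k+1}\le\Big(1-\frac1{2\tau}\Big)D_k+4\alpha(G+LD_k)\le\Big(1-\frac1{4\tau}\Big)D_k+4\alpha G. \tag{11}$$

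So $D_k\le4Be^{-k/(4\tau)}+16G\alpha\tau$ as long as the earlier averages lie in $\mathcal K$. Set $k_0=\lceil4\tau\log(1/(\alpha\tau))\rceil$ and $C_1=4B+16G$.

During the first $k_0$ steps the average moves by at most $C\alpha k_0$, which tends to zero with $\alpha\tau$. It therefore stays in $\mathcal K$, which contains a neighborhood of $\{\|x\|\le B\}$. From time $k_0$ on, the error in (10) is at most $LC_1\alpha\tau+r$. Lemma 2.2 and induction keep the average in $\mathcal K$. ∎

To prove escape we compare two coupled runs, an idea from [10]–[12]. Their separation is measured with an invariant cone, as in classical stable manifold theory.

**Lemma 4.2.** Let $A$ be symmetric with $\alpha A\preceq2I$, and let its negative eigenvalues be at most $-\gamma<0$. Let $\Pi$ be the orthogonal projector onto the span of their eigenvectors, and let $\theta\in(0,1]$. Suppose vectors $p^t$ and numbers $b_t\ge0$ satisfy

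$$2\|p^{t+1}-(I-\alpha A)p^t\|+b_{t+1}\le b_t+\tfrac12\alpha\theta\gamma\|p^t\|. \tag{12}$$

Then $V_t=\|\Pi p^t\|-\theta\|(I-\Pi)p^t\|-b_t$ satisfies $V_{t+1}\ge(1+\alpha\gamma/2)V_t$.

*Proof.* Put $X=\|\Pi p^t\|$ and $Y=\|(I-\Pi)p^t\|$. The matrix $I-\alpha A$ expands the range of $\Pi$ by at least $1+\alpha\gamma$, and does not expand its orthogonal complement. Hence
$$V_{t+1}\ge(1+\alpha\gamma)X-\theta Y-b_t-\tfrac12\alpha\theta\gamma(X+Y)\ge(1+\tfrac12\alpha\gamma)(X-\theta Y)-b_t .$$
The claim follows because $b_t\ge0$. ∎

Lemma 4.1 measures the iterates in $\|\cdot\|_\infty$. The next lemma measures their differences in $\|\cdot\|_1$. In that norm, a perturbation at one agent is exactly as large as its effect on the sum over all agents. As a result, $m$ enters only through a logarithm.

**Lemma 4.3.** Let $x^\circ$ be an unstable point of $\bar f$. There are $R,c,C>0$, depending only on $x^\circ$ and the data in Theorem 3.1, such that the following holds when $\alpha\tau,r\le c$. If $k\ge k_0$ and $\bar x^k\in\mathbb B(x^\circ,R)$, the average leaves $\mathbb B(x^\circ,2R)$ within $T=\lceil C\Lambda/\alpha\rceil$ steps with conditional probability at least $\kappa^2/2$.

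*Proof.* Let $A=\nabla^2\bar f(x^\circ)$, with $\Pi$ and $\gamma$ as in Lemma 4.2, and let $\theta=\kappa/4$. Choose $R$, and then $c$, so that

$$2\omega(3R)+32\alpha\tau L^2\le\theta\gamma/2,\qquad32\alpha\tau L\le\theta,\qquad C_1\alpha\tau\le R. \tag{13}$$

Fix $i_0\in\mathcal S$ and a unit vector $u$ in the range of $\Pi$. Form a second run by replacing the single vector $\xi_{i_0}^k$ with an independent copy. Given $\mathcal F_k$, the two runs have the same law. It therefore suffices to show that at least one of them exits on the event in (7).

Suppose that this event occurs and neither run exits. By Lemma 4.1, all agents in both runs lie in $\mathbb B(x^\circ,3R)$ from time $k$ to time $k+T$. Let $d^t$ be the difference of the runs at time $k+1+t$. Then, for $t<T-1$,
$$d^{t+1}=W_{k+1+t}d^t-\alpha\,(H_i^td_i^t)_{i\in\mathcal V},$$
where $H_i^t$ is the average of $\nabla^2f_i$ over the segment between the two states of agent $i$. In particular, $\|H_i^t\|\le L$ and $\|\frac1m\sum_iH_i^t-A\|\le\omega(3R)$.

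Put $p^t=\sum_id_i^t$ and $P_t=[d^t]_{1,k+1+t}$. Then $\sum_i\|d_i^t-p^t/m\|\le P_t$ and $\|d^t\|_1\le\|p^t\|+P_t$. Summing the recursion over the agents gives
$$\|p^{t+1}-(I-\alpha A)p^t\|\le\alpha\omega(3R)\|p^t\|+\alpha LP_t .$$
Lemma 2.1 gives
$$P_{t+1}\le\Big(1-\frac1{4\tau}\Big)P_t+4\alpha L\|p^t\| .$$
By these two bounds and (13), condition (12) holds with $b_t=8\alpha\tau LP_t$.

Only block $i_0$ of $d^0$ is nonzero, so $\|d^0\|_1=\|p^0\|$. Thus $b_0\le32\alpha\tau L\|p^0\|\le\theta\|p^0\|$. By (7), $\|\Pi p^0\|\ge\alpha\kappa\sigma$ and $\|p^0\|\le\alpha\sigma$. Hence $V_0\ge\alpha\kappa\sigma/2$, and Lemma 4.2 yields
$$4mR\ge\|p^{T-1}\|\ge(1+\alpha\gamma/2)^{T-1}\alpha\kappa\sigma/2 .$$
This is false for $T=\lceil C\Lambda/\alpha\rceil$ with $C$ large. ∎

### B. Main Proof

*Proof of Theorem 3.1.*

**Step 1: reaching a minimizer.** The unstable points in $\mathcal K$ form a compact set, since local minimizers are isolated stationary points. Cover this set by finitely many of the balls from Lemma 4.3, and use the worst of their constants.

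Apply Theorem 2.1 to (10) from time $k_0$, with $\eta=LC_1\alpha\tau$, $\rho=r$, $q=\kappa^2/2$ and $T=\lceil C\Lambda/\alpha\rceil$. Its smallness condition follows from (8). So at an almost surely finite time $N\ge k_0$, the average is in a ball $\mathbb B(x^*,\delta)$ that it never leaves. Moreover,

$$\mathbb P\big[N>C\alpha^{-1}\chi\Lambda\log(2/\zeta)\big]\le\zeta/2. \tag{14}$$

**Step 2: the radius.** Define $z^0=0$ and $z^{k+1}=(1-\alpha)z^k-\alpha\bar\xi^k$. Then $\|z^k\|\le rs/m\le\delta$. For $k\ge N$, the point $u^k=\bar x^k-z^k$ lies in $\mathbb B(x^*,2\delta)$ and satisfies
$$u^{k+1}=u^k-\alpha\nabla\bar f(u^k+z^k)-\alpha e^k+\alpha z^k .$$
By (3),
$$\|u^{k+1}-x^*\|\le(1-\alpha\mu)\|u^k-x^*\|+\alpha\eta+\alpha(L+1)\|z^k\| .$$
Iterating, and adding the consensus error, gives

$$\max_i\|\hat x_i^k-x^*\|\le2\delta e^{-\alpha\mu(k-N)}+C\alpha\tau+Z_k, \tag{15}$$

where
$$Z_k=\|z^k\|+(L+1)\alpha\sum_{j<k}(1-\alpha\mu)^{k-1-j}\|z^j\| .$$
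Take the constant in $K$ large. Outside the event in (14), the first term of (15) is then at most $\alpha$ for all $k\ge K$. Since $Z_k\le Crs/m$ always, claim 1 follows.

Each coordinate of $z^j$ is a sum of independent, centered, bounded variables whose squared bounds total at most $\alpha sr^2/m^2$. Hoeffding's inequality gives
$$(\mathbb E\|z^j\|^p)^{1/p}\le C\frac rm\sqrt{ps\alpha},\qquad p\ge1 .$$
By Minkowski's inequality, $Z_k$ satisfies a bound of the same form. Markov's inequality with $p=1+\log(2/\zeta)$, together with (14) and (15), proves claim 2.

**Step 3: the auxiliary function.** Let $W_k=W$ be symmetric. By (3), (10) and (11), the noise-free iteration maps the compact convex set
$$\{\hat x:\ [\hat x]_{\infty,0}\le C_1\alpha\tau,\ \|\bar x-x^*\|\le\eta/\mu\}$$
into itself. Brouwer's theorem gives a fixed point $\hat x^*$, which is stationary for $Q_\alpha$.

For small $c$, we have $\frac1m\sum_i\nabla^2f_i(\hat x_i^*)\succeq\frac\mu2I$. Given $d\ne0$, put $X=\|Jd\|$ and $Y=\|d-Jd\|$. Since $1-\lambda_2\ge1/(2\tau)$,
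$$d^T\nabla^2Q_\alpha(\hat x^*)d\ge\frac\mu2X^2-2LXY+\Big(\frac1{2\alpha\tau}-L\Big)Y^2 .$$
This is positive when $\alpha\tau$ is small, which proves claim 3. ∎

### C. Proof of Theorem 3.2

We use a theorem of Peres and Sousi [17, Theorem 1.1]. For an irreducible reversible chain $P$, the mixing time of $(I+P)/2$ is at most an absolute constant times the largest expected hitting time, under $P$, of a set of stationary measure at least $1/4$.

Apply this to $P=2W-I$. Expected hitting times under $W$ are twice those under $P$. We obtain a set $\mathcal A$ with $|\mathcal A|\ge m/4$, and a vertex $j\notin\mathcal A$, such that the chain $W$ started at $j$ hits $\mathcal A$ in expected time $H\ge\max\{2,c\tau\}$.

Put $b_i=\mathbf 1_{\mathcal A}(i)-|\mathcal A|/m$, and for $(x,y)\in\mathbb R^2$ let
$$f_i(x,y)=\tfrac12x^2-b_ix+\phi(y),\qquad\phi(y)=\tfrac12y^2-2\sqrt{1+y^2}.$$
Start every agent at $(1,0)$. The function $\bar f=x^2/2+\phi(y)$ has one saddle point $(0,0)$ and two local minimizers $(0,\pm\sqrt3)$. The assumptions hold with $L=B=1$, $\ell=0$ and a linear $\omega$.

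Let $\psi^k\in\mathbb R^m$ be the vector of expected first coordinates. It obeys $\psi^{k+1}=(W-\alpha I)\psi^k+\alpha b$. Each first coordinate is symmetrically distributed about its mean, so the hypothesis forces $\|\psi^k\|_\infty\le\Delta$ for $k\ge K$. The Cesàro means of this bounded sequence converge to the unique solution $\psi$ of $(I-W+\alpha I)\psi=\alpha b$. Hence $\|\psi\|_\infty\le\Delta$.

For $i\notin\mathcal A$,
$$((W-I)\psi)_i=\alpha(\psi_i-b_i)\ge\alpha/8 .$$
Optional stopping for the chain started at $j$ gives $2\Delta\ge\alpha H/8$. Thus $\alpha\le16\Delta/H\le1/2$, which proves the first claim.

The average of the entries of $\psi^K$ is $(1-\alpha)^K$. It is at most $\Delta$, so $2\alpha K\ge\log(1/\Delta)$.

Let $Y_k$ be the sum of the absolute values of the second coordinates. Since $|\phi'(y)|\le|y|$, we have $Y_{k+1}\le(1+\alpha)Y_k+\alpha s$, and so $Y_K\le se^{\alpha K}$. Success requires $Y_K\ge m$, which gives $\alpha K\ge\log(m/s)$.

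Adding the two bounds yields $3\alpha K\ge\log(m/(s\Delta))$. The second claim follows from the first. ∎

### D. Proofs of Theorem 3.3 and Corollary 3.1

Let $\mathcal L$ be a Laplacian of $\mathcal G$ with edge weights $w_{ij}>0$. Let $A=\mathcal L\otimes I_n+\operatorname{diag}(H_i)$, where the blocks $H_i$ are symmetric. For $t\in\mathbb R^m$, write $tv=(t_iv_i)_i$. If $Av=\lambda v$, the classical ground-state identity reads

$$(tv)^T(A-\lambda I)(tv)=\sum_{\{i,j\}\in\mathcal E}w_{ij}\,(v_i^Tv_j)\,(t_i-t_j)^2. \tag{16}$$

It holds because the symmetric matrix with entries $v_i^T(A-\lambda I)_{ij}v_j$ has zero row sums and off-diagonal entries $-w_{ij}v_i^Tv_j$.

**Lemma 4.4.** Every such $A$ has an eigenvector for $\lambda_{\min}(A)$ that is a vortex. Conversely, for every vortex $v$ there are such an $A$ and some $\gamma>0$ with $Av=-\gamma v$ and $A\succeq\gamma I$ on $v^\perp$.

*Proof.* Take an eigenvector $v$ for $\lambda_{\min}(A)$ with minimal support. The eigenvalue equation gives (V2). Let $t$ be the indicator of one component of the support, under the edges with $v_i^Tv_j>0$. The right side of (16) is then nonpositive, so $tv$ is also an eigenvector for $\lambda_{\min}(A)$. Minimality gives (V1).

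Conversely, let $v$ be a vortex. On edges with exactly one end in the support, use the weights from (V2). On edges inside the support with $v_i^Tv_j\le0$, use a small positive weight. On all other edges, use weight $1$. By (V1), if the small weight is small enough, the right side of (16) is positive unless $t$ is constant on the support.

Where $v_i\ne0$, choose a symmetric $H_i^0$ with $H_i^0v_i=-(\mathcal Lv)_i$. Elsewhere set $H_i^0=0$. Then $A_0=\mathcal L\otimes I_n+\operatorname{diag}(H_i^0)$ annihilates $v$. By (16), it is positive definite on $\mathcal T\cap v^\perp$, where $\mathcal T=\{tv:t\in\mathbb R^m\}$.

The orthogonal projector $P$ onto $\mathcal T^\perp$ is block diagonal and annihilates $v$. By a Schur complement argument, $A_0+\beta P$ is positive definite on $v^\perp$ for large $\beta$. Take $A=A_0+\beta P-\gamma I$ with $\gamma$ small. ∎

*Proof of Theorem 3.3, part 1.* We use Section II-C with $h=Q_\alpha$, $\alpha_0=\alpha$, $\eta=0$, $\rho=r\sqrt m$ and $M=L+(1-\lambda_{\min}(W))/\alpha$. The step-size condition gives $\alpha M<2$.

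Let $\hat x^\circ$ be an unstable point of $Q_\alpha$, and put $A=\nabla^2Q_\alpha(\hat x^\circ)$. By Lemma 4.4 and the hypothesis, $A$ has a unit eigenvector $v$, with negative eigenvalue, such that $v_i\ne0$ for some $i\in\mathcal S$. Take $\Pi$ and $\gamma$ as in Lemma 4.2. Put $\theta=\kappa\|v_i\|/2$, and choose $R$ with $4\omega(2R)\le\theta\gamma$.

Resample $\xi_i^k$ as in Lemma 4.3, and let $p^t$ be the full difference of the two runs at time $k+1+t$. While both runs remain in $\mathbb B(\hat x^\circ,2R)$, condition (12) holds with $b_t=0$. On the event in (7) with $u=v_i/\|v_i\|$,
$$V_0\ge|v^Tp^0|-\theta\|p^0\|\ge\alpha\theta\sigma .$$
By Lemma 4.2, one of the runs exits within $T=\lceil C\log(1/\sigma)\rceil$ steps. This is (4) with $q=\kappa^2/2$.

After passing to a finite cover, Theorem 2.1 shows that the iterates enter a ball $\mathbb B(\hat x^*,\delta)$ at a finite time $N$. With probability at least $1-\zeta$, $N\le C\log^2(1/\sigma)\log(2/\zeta)$. For $k\ge N$, (3) gives
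$$\|\hat x^k-\hat x^*\|\le\delta(1-\alpha\mu)^{k-N}+r\sqrt m/\mu .$$
A further $\mathcal O(\log(1/\sigma))$ steps bring the first term below $r$. ∎

*Proof of Theorem 3.3, part 2.* Let $v$ be a vortex that vanishes on $\mathcal S$, and take $A=\mathcal L\otimes I_n+\operatorname{diag}(H_i)$ from Lemma 4.4. Define
$$W=I-\alpha\mathcal L,\qquad f_i(x)=\tfrac12x^TH_ix+\varphi(\|x\|^2)+g_i^Tx .$$
Here $\varphi$ is smooth, vanishes on $[0,1]$, and is eventually affine with slope larger than $\max_i\|H_i\|$. Each $f_i$ is coercive, with bounded second and third derivatives.

The function $Q_\alpha$ does not depend on $\alpha$. Choose $\alpha$ so small that $W$ is nonnegative and strictly diagonally dominant, $\alpha L<1$, and $\alpha\|A\|\le1$. By Sard's theorem, there is an arbitrarily small $g=(g_i)$ for which all stationary points of $Q_\alpha$ are nondegenerate. By Sard's theorem again, $Q_\alpha$ is then regular at arbitrarily high levels.

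Take $g$ so small that $\hat x^\circ=-A^{-1}g$ has norm at most $1/2$. This is a saddle point of $Q_\alpha$, and we start the algorithm there. Inside the unit ball,
$$\hat x^{k+1}-\hat x^\circ=(I-\alpha A)(\hat x^k-\hat x^\circ)-\alpha\xi^k .$$
The noise is orthogonal to $v$, and $I-\alpha A$ contracts the invariant subspace $v^\perp$ by the factor $1-\alpha\gamma$. By induction, $\|\hat x^k-\hat x^\circ\|\le r\sqrt m/\gamma$ for all $k$, provided this bound is at most $1/2$. ∎

*Proof of Corollary 3.1.* Consider a vortex whose support is not all of $\mathcal V$. Some outside vertex is adjacent to the support. By (V2), no outside vertex has exactly one neighbor in the support. Since the support is connected, this rules out trees. If $n=1$, (V1) gives all nonzero $v_i$ the same sign, which contradicts (V2).

On a ring, the same observation shows that a support omits at most one vertex. For $m\ge5$ and $n\ge2$, any one vertex can be omitted. Along the remaining path, place planar unit vectors at the angles $\pi j/(m-2)$, $j=0,\dots,m-2$.

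On a complete graph, a support with at most three vertices contains a vertex whose vector has positive inner product with all the nonzero vectors. If the support is proper, this contradicts (V2). For $n\ge2$, any four vertices carry a vortex, given by unit vectors at the angles $0^\circ,80^\circ,160^\circ,240^\circ$. ∎

## V. Numerical Example

This example, computed exactly, shows that the trap in Theorem 3.3 can be a saddle point of $f$ itself.

Let agents $1,\dots,5$ form a ring, and attach agents $6,\dots,m$ as leaves to agent $1$. Let $\mathcal L$ be the Laplacian with unit weights, and take $W=I-\alpha\mathcal L$ with $\alpha$ small. With $\Sigma=\operatorname{diag}(-1,1)$, put
$$E_1=\begin{bmatrix}1&2\\2&10\end{bmatrix},\quad E_2=\begin{bmatrix}8&-4\\-4&3\end{bmatrix},\quad E_3=\Sigma E_2\Sigma,\quad E_4=\Sigma E_1\Sigma,\quad E_5=10I .$$
Near the origin, let $f_i(x)=\frac12x^TH_ix$. Here $H_i=E_i-(2+\gamma)I$ on the ring, and $H_i=\operatorname{diag}(0,1)-\gamma I$ on the leaves.

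Let $A_0$ be $\operatorname{diag}(E_1,\dots,E_5)$ minus the block adjacency matrix of the ring. It annihilates
$$v=\big((1,0),\ (1,2),\ (-1,2),\ (-1,0),\ (0,0)\big).$$
It also preserves the two complementary subspaces defined by $(d_4,d_3,d_5)=\pm(\Sigma d_1,\Sigma d_2,\Sigma d_5)$. On each, eliminate $d_5$ and then $d_1$ from half the quadratic form. The pivots are positive definite, and the remaining matrices in $d_2$ are
$$\frac{53}{29}\begin{bmatrix}4&-2\\-2&1\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}4.5&-3.5\\-3.5&3.8\end{bmatrix}.$$
So $A_0\succeq0$, and its kernel is spanned by $v$.

The quadratic form of $\nabla^2Q_\alpha(0)+\gamma I$ is that of $A_0$ plus $\sum_{i>5}(\|d_i-d_1\|^2+d_{i,2}^2)$. It vanishes on $v$ extended by $(1,0)$ on the leaves. On the hyperplane $d_{1,1}=0$, it is at least $\gamma_0\|d\|^2$, with $\gamma_0\in(0,1]$ independent of $m$.

Take $\gamma=\gamma_0/2$. By the Courant–Fischer theorem, the extended $v$ is the only unstable eigendirection of $Q_\alpha$, and all other eigenvalues are at least $\gamma$. Meanwhile,
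$$\nabla^2f(0)=\operatorname{diag}(18-m\gamma,\ 21+m-m\gamma)$$
is indefinite once $m>18/\gamma$. Since $v_5=0$, the argument for Theorem 3.3, part 2, applies. Started at the origin, with small noise at agent $5$ alone, NDGD stays near this saddle point of $f$ forever.

## VI. Conclusion

For step-sizes small relative to $1/\tau$, one noisy agent brings the whole network to a common local minimizer, and the mixing time determines both the error and the complexity. Over the whole stable range of step-sizes, a set of noisy agents guarantees convergence to a neighborhood of a local minimizer of $Q_\alpha$ exactly when it meets the support of every vortex.

The constants are obtained by compactness, so their dependence on the dimension and on the landscape is not explicit. The lower bound concerns NDGD at fixed confidence, and does not apply to bias-corrected methods such as those in [15], [16]. Which agents must inject noise in those methods is a natural next question.
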